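\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Blinking rank-one coupling removes the eigenratio barrier\\ to local synchronisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of identical $C^1$ oscillators are considered in which the diffusive coupling is switched on and off on all links at once. The inner coupling matrix has rank one; an arbitrary matrix is allowed if each of its entries has its own switch. Suppose that some bounded nonnegative gain makes the linearised error between two nodes contract uniformly over a compact attractor. It is proved that every connected undirected network can then be synchronised locally by blinking, at any smaller rate, whatever its Laplacian eigenratio. The coupling strength is taken large, and the signal is read from a finite table according to the sampled state of one node. If the rank-one matrix has positive trace, a single table serves all directed networks with a spanning tree, with a rate and a basin independent of the graph and of its size. For linear nodes the signal is periodic and convergence is global. Counterexamples show that one switch need not suffice in rank two, and that the result on directed networks can fail for zero trace.
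\end{abstract}

\section{Introduction}

Whether a network of identical oscillators can be synchronised depends in general on its graph. The master stability function of \citet{PC98} reduces the local problem to one linear equation for each nonzero Laplacian eigenvalue $\lambda_2,\dots,\lambda_m$. For many oscillators coupled through a single variable, this equation is stable only for gains in a bounded interval $(\kappa_1,\kappa_2)$ \citep{HCLP09}. An undirected network with $\lambda_m/\lambda_2>\kappa_2/\kappa_1$ is then transversally unstable at every coupling strength \citep{BP02}. This eigenratio barrier limits, for instance, the size of synchronisable rings \citep{HPC95}.

A natural remedy is to let the coupling blink. Fast switching reproduces the averaged network \citep{BBH04,SBR06} and so inherits its barrier. Slower switching can do better. Driving at discrete instants can succeed where continuous driving fails \citep{AG93,SKPH97}. Periodic on--off coupling \citep{CQH09} and state-dependent uncoupling \citep{S15,S16} were found, in computations on R\"ossler and other oscillators, to enlarge the stable range and even to make it unbounded. Windows of favourable switching rates are analysed by \citet{JB15} and \citet{JBPB26}, and modulated couplings are designed by \citet{ZS21} and \citet{NHLS24}. We are not aware of a result showing that the barrier can be removed for general node dynamics.

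\citet{LdB15} study blinking networks by contraction analysis with multiple norms, using one norm when the coupling is on and another when it is off. Their condition tolerates an unstable mode, provided that the other mode contracts. Beyond the eigenratio barrier, however, some transverse equation may be unstable in \emph{both} modes, and one signal has to stabilise all the transverse equations together.

This paper determines what such a signal can achieve. For every inner coupling of rank one, the best transverse exponent attainable by blinking is the same for all connected undirected networks, and equals the best exponent for two nodes (Theorem~\ref{thm:linear} and Corollary~\ref{cor:rate}). If the coupling has positive trace, as ordinary coupling through one variable does, a single stabilising gain can be converted into a whole half-plane of stabilising gains. When the pair contracts uniformly over an attractor, these estimates give local synchronisation of the nonlinear network (Theorem~\ref{thm:nonlinear}). The signal may depend on samples of one node, and the coupling strength may depend on the graph. Proposition~\ref{prop:limits} gives counterexamples when the assumptions on rank, trace or sampling are dropped.

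The proof rests on an alternative for the minors of transition matrices. If a relevant minor can be made to vanish, an expanding direction is sent into a less expanding one, and growth is reduced. This is the mechanism used by \citet{BV05} and \citet{BM15} to lower Lyapunov exponents. If no relevant minor can vanish, each keeps its sign, and all of them can be bounded at once by averaging over random signals. The averaging uses the fact that minors are affine under rank-one updates, which is exploited for a different purpose by \citet{MSS15}. The problem is also related to that of \citet{B99} on time-varying output feedback, and to simultaneous stabilisation by periodic compensators \citep{KPT85}. Here the plants vary in time and the only controller is an on--off gain.

\section{Preliminaries}

We consider networks of the form
\begin{equation}\label{net}
\dot x^i=f(x^i)-k\sum_{a=1}^d\sigma_a(t)\sum_{j=1}^m L_{ij}\Gamma_a x^j,\qquad i=1,\dots,m,
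\end{equation}
where $m\ge2$, $x^i\in\R^n$, $k>0$ and $\sigma_a(t)\in\{0,1\}$. The real matrices $\Gamma_a$ are called \emph{channels}. The case $d=1$ is the blinking network of \citet[Section~5]{LdB15}.

The Laplacian $L$ has nonpositive off-diagonal entries and zero row sums. We always assume that its weighted graph has a directed spanning tree. Then $0$ is a simple eigenvalue, and the other eigenvalues $\lambda_2,\dots,\lambda_m$ have positive real parts. We say that $L$ is \emph{of real type} if it is diagonalisable with real eigenvalues. Every connected undirected graph is of this type. Throughout, $|\cdot|$ denotes the Euclidean norm and its induced matrix norm.

Our hypotheses on the nodes and the channels are as follows.
\begin{itemize}
\item[$\mathcal H_1$:] $f:\R^n\to\R^n$ is $C^1$, and $\A$ is a nonempty compact set that is forward invariant under the flow $\phi_t$ of $\dot w=f(w)$.
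\item[$\mathcal H_2$:] Every $\Gamma_a$ has rank one. Every $\Gamma_a$ with positive trace is diagonal.
\end{itemize}
A single channel of rank one satisfies $\mathcal H_2$ after a linear change of coordinates. An arbitrary matrix satisfies it when each nonzero entry is treated as a separate channel. Let $\D=\{a:\tr\Gamma_a>0\}$. For $a\in\D$ put $\gamma_a=\tr\Gamma_a$ and $P_a=I-\Gamma_a/\gamma_a$. The $P_a$ are commuting orthogonal projections, each of which erases one coordinate.

For a real or complex gain $u=(u_1,\dots,u_d)$, let $\Phi_u(T;w)$ be the transition matrix on $[0,T]$ of the \emph{master equation}
\begin{equation}\label{master}
\dot\xi=\Big[Df(\phi_t(w))-\sum_{a=1}^d u_a(t)\Gamma_a\Big]\xi .
\end{equation}
The transverse modes of (\ref{net}) along the synchronous solution $\phi_t(w)$ correspond to $u=k\lambda_j\sigma$. A network of two nodes has just one such mode, and our stability hypothesis concerns that case alone.
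\begin{itemize}
\item[$\mathcal H_3$:] There are $K>0$, $C\ge1$ and a continuous $\alpha:\R^n\to\R$ such that, for each $w\in\A$ and each integer $T\ge1$, some measurable $u:[0,T]\to[0,K]^d$ satisfies
\[
|\Phi_u(T;w)|\le Ce^{\alpha_T(w)},\qquad \alpha_T(w):=\int_0^T\alpha(\phi_t(w))\,dt .
\]
\end{itemize}
For example, $\mathcal H_3$ holds with $\alpha\equiv-c$ if one constant nonnegative gain makes (\ref{master}) exponentially stable at rate $c$, uniformly over $\A$.

\begin{definition}
A \emph{word} of length $T$ is a right-continuous map $[0,T)\to\{0,1\}^d$ with finitely many switches. A \emph{blinking law} of period $T$ is a Borel map $w\mapsto\sigma^w$ from $\R^n$ into a finite set of such words. It is applied to (\ref{net}) by setting $\sigma(t)=\sigma^{x^1(jT)}(t-jT)$ for $jT\le t<(j+1)T$, $j=0,1,\dots$
\end{definition}

Thus a blinking law uses finitely many bits from one node per period. It does not measure the synchronisation error.

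\begin{definition}\label{def:sync}
Let $\Delta(x)=\max_{i,j}|x^i-x^j|$. The network \emph{synchronises locally at rate $c$}, with constants $\delta,C'>0$, if every solution with $\dist(x^1(0),\A)\le\delta$ and $\Delta(x(0))\le\delta$ exists for all $t\ge0$ and satisfies $\Delta(x(t))\le C'e^{-ct}\Delta(x(0))$.
\end{definition}

We use standard properties of compound matrices \citep{M90}. The $p$th exterior power $\wedge^pM$ is multiplicative in $M$, and $|\wedge^pM|$ is the product of the $p$ largest singular values of $M$. If $\dot X=BX$, then $Y=\wedge^pX$ solves $\dot Y=B^{[p]}Y$, where $B^{[p]}$ is linear in $B$. For $\Gamma$ of rank one,
\begin{equation}\label{rankone}
\wedge^p(I-s\Gamma)=I-s\Gamma^{[p]},\qquad
e^{-s\Gamma}=I-\Big(\int_0^s e^{-r\tr\Gamma}dr\Big)\Gamma .
\end{equation}
The first identity holds because $\Gamma\xi\wedge\Gamma\xi'=0$ for all $\xi,\xi'$. The second follows from $\Gamma^2=(\tr\Gamma)\Gamma$.

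\section{Minors and general contraction analysis}

To treat several modes together, we work with $q$-tuples $M=(M^1,\dots,M^q)$ of real $n\times n$ matrices. They are multiplied componentwise, and $|M|=\max_l|M^l|$. In this section an index $i$ is a pair $(l,p)$ with $1\le l\le q$ and $1\le p\le n$.

Let $s(M)\in\R^{qn}$ be the vector whose entry $(l,p)$ is $\log\max\{1,\varsigma\}$, where $\varsigma$ is the $p$th largest singular value of $M^l$. For $z\in\R^{qn}$ define the partial sums and the gaps
\[
S_{l,p}(z)=z_{l,1}+\dots+z_{l,p},\qquad g_{l,p}(z)=z_{l,p}-z_{l,p+1},\qquad z_{l,n+1}:=0 .
\]
Summation by parts gives
\begin{equation}\label{abel}
\langle z,v\rangle=\sum_i g_i(z)S_i(v).
\end{equation}

\begin{definition}
A \emph{minor of type $(l,p)$} is a function $F(M)=\det(V^\top M^lU)$, where $U,V\in\R^{n\times p}$ have orthonormal columns.
\end{definition}

Such a minor is a linear function of $\wedge^pM^l$, and $|F(M)|\le|M^l|^p$.

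\begin{lemma}\label{lem:svd}
\emph{(i)} If $\log|\wedge^pM^l|\le S_{l,p}(v)$ for all $(l,p)$, then $|s(M)|\le|v|$.

\emph{(ii)} Let $x=s(M_1)$ and $y=s(M_2)$. For each $i=(l,p)$ there is a minor $F_i$ of type $i$ such that, for all tuples $W$,
\begin{equation}\label{sandwich}
|\wedge^p(M_2WM_1)^l|\le e^{S_i(x+y)}\min\Big\{|W|^p,\ |F_i(W)|+|W|^p\big(e^{-g_i(x)}+e^{-g_i(y)}\big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Write $s=s(M)$. All its gaps are nonnegative. If $g_{l,p}(s)>0$, the $p$ largest singular values of $M^l$ exceed $1$, so $S_{l,p}(s)=\log|\wedge^pM^l|\le S_{l,p}(v)$. By (\ref{abel}), $|s|^2\le\langle s,v\rangle$, which proves the claim.

(ii) Fix $l$ and omit it. Singular value decompositions give $M_1=Ue^{\diag x}N_1$ and $M_2=N_2e^{\diag y}V^\top$, with $U,V$ orthogonal and $|N_1|,|N_2|\le1$. Let $Q$ be the orthogonal projection onto $e_1\wedge\dots\wedge e_p$. Then
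\[
\wedge^pe^{\diag x}=e^{S_p(x)}(Q+R_x),\qquad |Q+R_x|=1,\qquad |R_x|\le e^{-g_p(x)},
\]
and likewise for $y$. Put $Z=\wedge^p(V^\top WU)$, so that $|Z|\le|W|^p$. The matrix
\[
(Q+R_y)Z(Q+R_x)=QZQ+QZR_x+R_yZ(Q+R_x)
\]
has norm at most $|Z|$. Moreover $|QZQ|=|F_i(W)|$ for the minor formed with the first $p$ columns of $U$ and $V$. This gives both bounds in (\ref{sandwich}).
\end{proof}

The next lemma converts control of a few prescribed minors into control of the whole norm.

\begin{lemma}\label{lem:amplify}
For $w\in\A$ and integers $T\ge1$, let $\M(w,T)$ be nonempty sets of $q$-tuples. Suppose that, for some constants $b,C_0>0$ and all $w,T,T'$:
\begin{itemize}
\item[\emph{(a)}] $\M(\phi_T(w),T')\,\M(w,T)\subset\M(w,T+T')$;
\item[\emph{(b)}] $|M|\le e^{bT/n}$ for all $M\in\M(w,T)$;
\item[\emph{(c)}] for every set $\mathcal I$ of indices and every choice of minors $F_i$ of types $i\in\mathcal I$, there is $W\in\M(w,T)$ such that either $F_i(W)=0$ for some $i\in\mathcal I$, or $|F_i(W)|\le C_0$ for all $i\in\mathcal I$.
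\end{itemize}
Then, for each $\eps>0$ and all sufficiently large $T$, every set $\M(w,T)$ contains a tuple with $|M|\le e^{\eps T}$.
\end{lemma}

\begin{proof}
Let $\psi(T)=\sup_{w}\inf_{M\in\M(w,T)}|s(M)|$, which is finite by (b). Lemma~\ref{lem:svd} with $W=I$ gives $|s(M_2M_1)|\le|s(M_1)|+|s(M_2)|$. By (a), $\psi$ is subadditive, so
\[
\ell:=\lim_{T\to\infty}\psi(T)/T=\inf_T\psi(T)/T .
\]
Since $\log|M|\le|s(M)|$, it suffices to show that $\ell=0$. Suppose that $\ell>0$.

We take $\eta>0$ small and then $T$ large in terms of $\eta$. Constants implied by $O(\cdot)$ depend only on $b,n,q,\ell$. Let $H=\lceil\eta^3T\rceil$. Choose $w$ such that
\[
|s(M)|\ge\ell(2T+H)-1\qquad\text{for all }M\in\M(w,2T+H).
\]
Choose $M_1\in\M(w,T)$ and $M_2\in\M(\phi_{T+H}(w),T)$ such that $x=s(M_1)/T$ and $y=s(M_2)/T$ have norm at most $\ell+\eta^4$. Put $z=x+y$. We shall reach a contradiction by choosing the middle factor $W\in\M(\phi_T(w),H)$.

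Call numbers $\delta_i$ \emph{admissible} for $W$ if
\[
T^{-1}\log|\wedge^p(M_2WM_1)^l|\le S_i(z)+\delta_i\qquad\text{for all }i=(l,p).
\]
Given such numbers, define $v$ by $S_i(v)=S_i(z)+\delta_i$. Lemma~\ref{lem:svd}(i) and the choice of $w$ give $|v|\ge\ell(2+\eta^3)-\eta^4$. On the other hand, (\ref{abel}) and the parallelogram law give
\[
|v|^2\le|z|^2+2\sum_ig_i(z)\delta_i+4\sum_i\delta_i^2,\qquad
|z|^2\le4\ell^2+O(\eta^4)-|x-y|^2 .
\]
Hence all admissible numbers satisfy
\begin{equation}\label{key}
4\ell^2\eta^3+|x-y|^2\le2\sum_ig_i(z)\delta_i+4\sum_i\delta_i^2+O(\eta^4).
\end{equation}

By (b), $|W|^p\le e^{2b\eta^3T}$. So (\ref{sandwich}) always allows $\delta_i=2b\eta^3$. As $0\le g_i(z)=O(1)$, (\ref{key}) yields $|x-y|^2=O(\eta^3)$, and hence $|x-y|\le\eta$. Let
\[
\mathcal I=\{i:\ g_i(x)\ge\eta\text{ and }g_i(y)\ge\eta\}.
\]
For $i\notin\mathcal I$ we have $g_i(z)\le2\eta+2|x-y|\le4\eta$. For $i\in\mathcal I$ we have $g_i(z)\ge2\eta$, and the minimum in (\ref{sandwich}) is at most $|F_i(W)|+e^{-\eta T/2}$. Choose $W$ by applying (c) to these minors.

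Suppose that $F_i(W)=0$ for some $i\in\mathcal I$. Take $\delta_i=-\eta/2$ at this index and $2b\eta^3$ at the others. The right side of (\ref{key}) is then at most $-2\eta^2+\eta^2+O(\eta^3)$, which is negative.

Otherwise $|F_i(W)|\le C_0$ for all $i\in\mathcal I$. For large $T$ we may take $\delta_i=\eta^4$ on $\mathcal I$ and $2b\eta^3$ elsewhere. The right side of (\ref{key}) is then $O(\eta^4)$.

In both cases (\ref{key}) fails for small $\eta$. Therefore $\ell=0$.
\end{proof}

\section{Contraction of the master equation by blinking}

A short, strong pulse on a channel $a\in\D$ acts almost as the projection $P_a$, whatever the Laplacian eigenvalue. We first work with this idealisation.

Fix $R>0$. A \emph{pattern} $\pi=(\theta,v)$ of integer length $T$ consists of
\begin{itemize}
\item a nonempty finite set $\theta_a\subset[0,T]$ of \emph{reset times} for each $a\in\D$;
\item a bounded measurable $v_a:[0,T]\to[0,\infty)$ for each $a\notin\D$, with $\int_j^{j+1}v_a\le R$ for $j=0,\dots,T-1$.
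\end{itemize}
For $\lambda>0$, start from $X=I$ and solve
\begin{equation}\label{reset}
\dot X=\Big[Df(\phi_t(w))-\lambda\sum_{a\notin\D}v_a(t)\Gamma_a\Big]X,\qquad
X\mapsto P_aX\ \text{ at each }t\in\theta_a .
\end{equation}
Let $M_\lambda(\pi;w)$ be the result at time $T$, including any resets at $0$ and $T$.

Since the $P_a$ are commuting idempotents, repeating a reset time has no effect. For the same reason $M_\lambda$ depends continuously on the reset times, even when they meet or cross. Given two patterns, repeat times until the corresponding lists have equal lengths, and interpolate the lists and the functions $v_a$ linearly. Thus \emph{any two patterns of length $T$ are joined by a path of patterns along which every $M_\lambda$ is continuous}.

\begin{lemma}\label{lem:pattern}
Suppose that $\mathcal H_{1,2,3}$ hold. Let $\Lambda\subset(0,\infty)$ be finite and nonempty, and let $\eps>0$. There are $R>0$ and an integer $T\ge1$ such that each $w\in\A$ admits a pattern of length $T$ with
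\[
|M_\lambda(\pi;w)|\le e^{\alpha_T(w)+2\eps T}\qquad\text{for all }\lambda\in\Lambda .
\]
\end{lemma}

\begin{proof}
Let $q=\#\Lambda$ and $R=2K\max\{1,d/\eps\}/\min\Lambda$. We apply Lemma~\ref{lem:amplify} to
\[
\M(w,T)=\Big\{e^{-\alpha_T(w)-\eps T}\big(M_\lambda(\pi;w)\big)_{\lambda\in\Lambda}:\ \pi\text{ a pattern of length }T\Big\}.
\]
Condition (a) follows by concatenation. Condition (b) follows from Gronwall's inequality, the bound $R$, the compactness of $\A$ and $|P_a|\le1$.

To check (c), fix $w$, $T$ and minors $F_i$, $i\in\mathcal I$. Write $F_i(\theta,v)$ for the value of $F_i$ on the unnormalised tuple $(M_\lambda(\pi;w))_\lambda$. If one of these values is zero for some pattern, (c) holds. Otherwise, by connectedness, each $F_i$ has a constant sign. After changing signs we may assume that $F_i>0$ on all patterns.

Let $u$ be the gain given by $\mathcal H_3$. Consider one minor $F=F_i$, of order $p$ and belonging to $\lambda\in\Lambda$. Put $v_a=u_a/\lambda$ for $a\notin\D$. Each $v_a$ has integral at most $R/2$ on unit intervals.

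\emph{Channels of nonpositive trace.} We claim that, for every $\theta$,
\begin{equation}\label{monotone}
F(\theta,0)\le e^{\eps T}F(\theta,v).
\end{equation}
For $s\in[0,1]$, let $X_s(t',t)$ be the transition matrices of the pattern $(\theta,sv)$. Let $\hat F$ be the linear functional that represents $F$ on the $p$th exterior power. Variation of constants gives
\[
\frac{d}{ds}F(\theta,sv)=\sum_{a\notin\D}\int_0^Tv_a(t)G_a(t,s)\,dt,
\]
where
\[
G_a(t,s)=-\lambda\,\hat F\big(\wedge^pX_s(T,t)\;\Gamma_a^{[p]}\,\wedge^pX_s(t,0)\big).
\]
Let $t\in(0,T)$ not be a reset time. Add to $sv_a$ a rectangular pulse of integral $R/2$ on $[t,t+h]$. The result is still a pattern, so $F$ remains positive. As $h\to0$, the pulse inserts at time $t$ the factor $e^{-\lambda R\Gamma_a/2}=I-\chi\Gamma_a$. Here $\chi\ge\lambda R/2$, by (\ref{rankone}) and $\tr\Gamma_a\le0$. The first identity in (\ref{rankone}) now gives
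\[
F(\theta,sv)+\frac\chi\lambda\,G_a(t,s)\ge0,\qquad\text{so}\qquad G_a(t,s)\ge-\frac2R\,F(\theta,sv).
\]
Consequently $\frac d{ds}\log F(\theta,sv)\ge-2dKT/(R\lambda)\ge-\eps T$, which proves (\ref{monotone}).

\emph{Channels of positive trace.} For $a\in\D$, let $\theta_a$ consist of $0$ and the points of a Poisson process on $[0,T]$ with intensity $\gamma_au_a(t)$. Take these processes independent. The distribution of $\theta$ depends on neither $\lambda$ nor $p$.

Let $X(t)$ solve (\ref{reset}) for the random pattern $(\theta,v)$. It is bounded uniformly in $\theta$. By (\ref{rankone}), a reset on channel $a$ adds $-\gamma_a^{-1}\Gamma_a^{[p]}\wedge^pX$ to $\wedge^pX$. Such resets occur at rate $\gamma_au_a(t)$, independently of the past. Therefore $Y(t)=\mathbb E\wedge^pX(t)$ solves
\[
\dot Y=\Big[Df(\phi_t(w))-\sum_{a=1}^du_a(t)\Gamma_a\Big]^{[p]}Y,\qquad
Y(0)=\wedge^p\Pi,\qquad \Pi=\prod_{a\in\D}P_a .
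\]
Thus $Y(T)=\wedge^p(\Phi_u(T;w)\Pi)$. Together with (\ref{monotone}) and $\mathcal H_3$, this gives
\[
\mathbb E\,F(\theta,0)\le e^{\eps T}\hat F(Y(T))\le e^{\eps T}C^pe^{p\alpha_T(w)} .
\]

The random pattern $(\theta,0)$ is the same for all $i\in\mathcal I$. On its normalised tuple, each $F_i$ is positive and has mean at most $C^n$. For some realisation of $\theta$ their sum is therefore at most $qnC^n$. This proves (c) with $C_0=qnC^n$, and Lemma~\ref{lem:amplify} completes the proof.
\end{proof}

We can now state the main result on the master equation.

\begin{theorem}\label{thm:linear}
Suppose that $\mathcal H_{1,2,3}$ hold, and let $\eps>0$.

\emph{(i)} For every finite nonempty $\Lambda\subset(0,\infty)$ there are $T,k_0>0$ and a compact neighbourhood $\N$ of $\A$ such that, for each $k\ge k_0$, some blinking law of period $T$ satisfies
\[
|\Phi_{k\lambda\sigma^w}(T;w)|\le e^{\alpha_T(w)+\eps T}\qquad\text{for all }w\in\N,\ \lambda\in\Lambda .
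\]

\emph{(ii)} If every channel has positive trace, there are $T,\nu_0>0$, a compact neighbourhood $\N$ of $\A$ and a single blinking law of period $T$ such that
\[
|\Phi_{\nu\sigma^w}(T;w)|\le e^{\alpha_T(w)+\eps T}\qquad\text{for all }w\in\N\text{ and all }\nu\in\mathbb C\text{ with }\operatorname{Re}\nu\ge\nu_0 .
\]
\end{theorem}

\begin{proof}
We prove the bounds with $4\eps$ in place of $\eps$. Apply Lemma~\ref{lem:pattern}. In case (ii) take $\Lambda=\{1\}$; there $M_\lambda$ does not depend on $\lambda$.

Move the reset times of each pattern slightly, so that they are all distinct and lie in $[0,T)$. By continuity in $w$ and compactness, finitely many of these patterns suffice. More precisely, there are a compact neighbourhood $\N$ of $\A$, on which the flow exists up to time $T$, and a Borel map $w\mapsto\pi^w$ with finite range such that
\begin{equation}\label{ideal}
|M_\lambda(\pi^w;w)|\le e^{\alpha_T(w)+3\eps T}\qquad\text{for all }w\in\N,\ \lambda\in\Lambda .
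\end{equation}
It remains to approximate these matrices, uniformly on $\N$, by transition matrices of words.

Replace each reset of channel $a$ at time $t$ by an on-interval $[t,t+h)$ of that channel. Take $h$ so small that these intervals are disjoint and lie in $[0,T)$. Keep the functions $v_a$ for the moment. On such an interval the equation is $\dot\xi=(B(t)-\nu\Gamma_a)\xi$, where $B$ is the bracket in (\ref{reset}), and $\nu=k\lambda$ in case (i). There is a bound $|B|\le\beta$ independent of $w$, $h$ and $\nu$.

For $\operatorname{Re}\nu\ge0$ and $s\ge0$ we have $|e^{-\nu s\Gamma_a}|\le1$. By variation of constants, the transition matrix over the interval has norm at most $e^{\beta h}$ and differs from $P_a$ by at most $\beta he^{\beta h}+e^{-\gamma_ah\operatorname{Re}\nu}$. The corresponding factor of $M_\lambda$ differs from $P_a$ by at most $\beta he^{\beta h}$. The number of resets is bounded, so the total error is at most
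\begin{equation}\label{error}
C_1\big(h+e^{-\gamma h\operatorname{Re}\nu}\big),\qquad\gamma=\min_{a\in\D}\gamma_a,
\end{equation}
with $C_1$ independent of $w$, $h$ and $\nu$. If $\D$ is empty, this step is not needed. Choosing $h$ small and then $\nu_0$ large proves (ii).

For (i), choose $h$ and then $k_0$ in the same way, with $k_0$ also exceeding the suprema of the finitely many $v_a$. Fix $k\ge k_0$ and divide $[0,T]$ into equal cells. For $a\notin\D$, switch $\sigma_a$ on during an initial part of each cell, so that $k\sigma_a$ and $v_a$ have the same integral there. As the mesh tends to zero, $k\sigma_a\to v_a$ weakly$^*$ in $L^\infty$. The transition matrices then converge, by the Arzel\`a--Ascoli theorem and uniqueness for the limiting integral equation. They are equicontinuous in $w$ by Gronwall's inequality, so the convergence is uniform on $\N$. A sufficiently fine mesh proves (i).
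\end{proof}

For a Laplacian whose nonzero eigenvalues form the set $\Lambda$, the best uniform transverse exponent attainable by blinking is
\[
h(\Lambda)=\inf_{k,T>0}\ \sup_{w\in\A}\ \inf_{\sigma}\ \max_{\lambda\in\Lambda}\ \frac1T\log|\Phi_{k\lambda\sigma}(T;w)|,
\]
where $\sigma$ ranges over the words of length $T$.

\begin{corollary}\label{cor:rate}
Under $\mathcal H_{1,2}$, $h(\Lambda)=h(\{1\})$ for every finite nonempty $\Lambda\subset(0,\infty)$. In particular, all connected undirected networks have the same best exponent as a pair of nodes.
\end{corollary}

\begin{proof}
Discarding all but one mode and rescaling $k$ shows that $h(\Lambda)\ge h(\{1\})$. Let $r>h(\{1\})$. There are $k,T$ such that each $w\in\A$ admits a word with $|\Phi_{k\sigma}(T;w)|\le e^{rT}$. Concatenating these words along trajectories gives $\mathcal H_3$ with $\alpha\equiv r$. Theorem~\ref{thm:linear}(i) then gives $h(\Lambda)\le r$.
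\end{proof}

The usual master stability function refers to typical trajectories. For an ergodic invariant probability measure $\rho$ on $\A$, let $\Psi(\kappa)$ be the top Lyapunov exponent of (\ref{master}) when all $u_a\equiv\kappa$.

\begin{corollary}\label{cor:msf}
Suppose that $\mathcal H_{1,2}$ hold, and let $\kappa\ge0$ and $r>\Psi(\kappa)$. For each finite nonempty $\Lambda\subset(0,\infty)$ and all large $k$, some blinking law gives every mode $u=k\lambda\sigma$, $\lambda\in\Lambda$, an upper Lyapunov exponent below $r$ along $\rho$-almost every synchronous trajectory. If every channel has positive trace, one law does so for all modes $u=\nu\sigma$ with $\nu$ in a half-plane $\operatorname{Re}\nu\ge\nu_0$.
\end{corollary}

\begin{proof}
On $\A$ put $\alpha(w)=S^{-1}\log|\Phi_\kappa(S;w)|$, and extend $\alpha$ continuously. By the subadditive ergodic theorem, $\int\alpha\,d\rho<r$ for large $S$. For $s\in[0,S)$, cut $[0,T]$ at the points $s+jS$. Submultiplicativity gives
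\[
\log|\Phi_\kappa(T;w)|\le S\sum_{j\ge0:\ s+jS<T}\alpha(\phi_{s+jS}(w))+C_S,
\]
where the constant $C_S$ accounts for the two end pieces. Averaging over $s$ yields $\mathcal H_3$. Apply Theorem~\ref{thm:linear} with $\eps<r-\int\alpha\,d\rho$, multiply its estimates over successive periods, and use Birkhoff's theorem.
\end{proof}

\begin{corollary}\label{cor:lti}
Let $f(x)=Ax$, let there be one channel $\Gamma$ of rank one, and suppose that $A-\kappa\Gamma$ is Hurwitz for some $\kappa\ge0$. For each $L$ of real type and all large $k$, some periodic on--off signal synchronises (\ref{net}) globally and exponentially. If $\tr\Gamma>0$, there are a constant $\nu_0$ and one periodic signal that does so for all $L$ and $k$ with $k\min_{j\ge2}\operatorname{Re}\lambda_j\ge\nu_0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:linear} with $\A=\{0\}$, a negative constant $\alpha$ and $\eps<-\alpha$. Repeat the word $\sigma^0$ periodically. After triangularising $L$, the monodromy matrix of the disagreement dynamics is block triangular. Its diagonal blocks $\Phi_{k\lambda_j\sigma^0}(T;0)$ have norm less than $1$.
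\end{proof}

For an example in which the signal is explicit, take
\[
A=\begin{pmatrix}0&-2\\1&1\end{pmatrix},\qquad\Gamma=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad P=I-\Gamma .
\]
The matrix $A-\kappa\Gamma$ is Hurwitz exactly for $1<\kappa<2$. Static coupling therefore fails already on the path with three nodes, whose nonzero eigenvalues are $1$ and $3$. For $\kappa>2$ both $A$ and $A-\kappa\Gamma$ have positive measure in every norm. Nevertheless,
\[
Pe^{tA}P=e^{t/2}\Big(\cos\frac{\sqrt7t}2+\frac1{\sqrt7}\sin\frac{\sqrt7t}2\Big)P
\]
vanishes at some $t_*>0$, and so $(e^{t_*A}P)^2=0$. By (\ref{error}), sufficiently short pulses repeated with period $t_*$ synchronise every network with a spanning tree once $k$ is large.

\section{Synchronisation in blinking networks}

We now return to the nonlinear network. For a stochastic matrix $Q$, let
\[
\tau(Q)=\frac12\max_{i,j}\sum_l|Q_{il}-Q_{jl}|
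\]
be its coefficient of ergodicity. It is submultiplicative, and $Q$ multiplies the largest difference between the entries of a vector by at most $\tau(Q)$ \citep{Se81}. The \emph{mixing time}
\[
t_{\rm mix}(L)=\min\{t\ge0:\ \tau(e^{-tL})\le1/2\}
\]
is finite because the graph has a spanning tree. For undirected graphs, the Cauchy--Schwarz inequality gives $t_{\rm mix}(L)\le\log(2m)/(2\lambda_2)$, where $\lambda_2$ is the smallest positive eigenvalue.

\begin{theorem}\label{thm:nonlinear}
Suppose that $\mathcal H_{1,2,3}$ hold with $\alpha\equiv-c<0$, and that $\A$ is asymptotically stable for $\dot w=f(w)$. Let $0<c'<c$.

\emph{(i)} For each $L$ of real type and all sufficiently large $k$, there is a blinking law under which (\ref{net}) synchronises locally at rate $c'$.

\emph{(ii)} If every channel has positive trace, there are one blinking law and constants $\kappa_0,\delta,C'>0$ with the following property. For every $m$, every $L$ with a directed spanning tree and every $k\ge\kappa_0t_{\rm mix}(L)$, the network synchronises locally at rate $c'$ with constants $\delta,C'$.
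\end{theorem}

\begin{proof}
Use the construction in the proof of Theorem~\ref{thm:linear} with $4\eps<c-c'$. In case (i), take $\Lambda=\{\lambda_2,\dots,\lambda_m\}$.

Consider one period. Let $w=x^1(0)\in\N$, $\Delta_0=\Delta(x(0))$ and $y^i=x^i-\phi_t(w)$. Then $|y^i(0)|\le\Delta_0$ and
\begin{equation}\label{err}
\dot y^i=Df(\phi_t(w))y^i-k\sum_a\sigma_a^w(t)\sum_jL_{ij}\Gamma_ay^j+r^i .
\end{equation}
While $|y^i|\le1$, we have $|r^i|\le\omega(|y^i|)|y^i|$. Here $\omega$ is a modulus of continuity of $Df$ on a fixed compact set. We claim that, if $\Delta_0\le\delta_0$ with $\delta_0$ small, then
\begin{equation}\label{period}
\max_{i,\ 0\le t\le T}|y^i(t)|\le C_2\Delta_0,\qquad
\Delta'(x(T))\le e^{-c'T}\Delta'(x(0)),
\end{equation}
for a seminorm $\Delta'$ equivalent to $\Delta$.

In case (i), $k$ and $L$ are fixed. Gronwall's inequality gives the first bound. It also shows that $y(T)$ differs from the solution of (\ref{err}) with $r=0$ by $o(\Delta_0)$, uniformly in $w$. Choose independent real left eigenvectors $\ell^2,\dots,\ell^m$ of $L$ for $\lambda_2,\dots,\lambda_m$, and put $\Delta'(x)=\max_j|\sum_i\ell^j_ix^i|$. This seminorm has the same kernel as $\Delta$, so the two are equivalent. When $r=0$, the vector $\sum_i\ell^j_iy^i$ solves (\ref{master}) with $u=k\lambda_j\sigma^w$. Hence
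\[
\Delta'(x(T))\le\big(e^{(-c+4\eps)T}+o(1)\big)\Delta'(x(0)),
\]
which proves (\ref{period}).

In case (ii), take $\Delta'=\Delta$. The matrix $-k\sum_a\sigma_a^wL\otimes\Gamma_a$ has nonnegative off-diagonal entries and zero row sums. Its measure in the maximum norm is therefore zero. Coppel's inequality \citep{C65} gives the first bound in (\ref{period}) for $C_2\delta_0<1$, with $C_2$ independent of $m$, $L$, $k$ and the pulse length $h$. The constants implied below have the same independence.

Consider an on-interval $[t,t+h)$ of channel $a$. The semigroup $\exp(-ksL\otimes\Gamma_a)$ does not increase the maximum norm, so in that norm
\[
y(t+h)=\exp(-khL\otimes\Gamma_a)\,y(t)+O(h\Delta_0).
\]
This exponential applies $e^{-k\gamma_ahL}$ to the coordinate erased by $P_a$ and fixes the other coordinates. With $\tau=\tau(e^{-k\gamma hL})$, it follows that for all $i,j$
\[
(y^i-y^j)(t+h)=P_a(y^i-y^j)(t)+O\big((h+\tau)\Delta_0\big).
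\]
Outside the on-intervals, $y^i-y^j$ satisfies the uncoupled variational equation with a forcing term $O(\omega(C_2\delta_0)\Delta_0)$. Comparison with the pattern $\pi^w$ and (\ref{ideal}) gives
\[
\Delta(x(T))\le\Big[e^{(-c+3\eps)T}+C_3\big(h+\tau+\omega(C_2\delta_0)\big)\Big]\Delta_0 .
\]
If $k\ge\kappa_0t_{\rm mix}(L)$, then $\tau\le2^{-\lfloor\kappa_0\gamma h\rfloor}$. Choose $h$ and $\delta_0$ small, and then $\kappa_0$ large. This proves (\ref{period}) with a law and constants that do not depend on the network.

To iterate (\ref{period}), we must keep the samples $w_j=x^1(jT)$ in $\N$. By asymptotic stability there are $\varrho>0$ and an integer $J\ge1$ such that the trajectories starting within $\varrho$ of $\A$ stay in a compact subset of the interior of $\N$, and are within $\varrho/2$ of $\A$ at time $JT$. Since $\phi_T$ is uniformly continuous on $\N$, there is $\varrho_1>0$ with the following property. A sequence with
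\[
\dist(w_0,\A)\le\varrho,\qquad|w_{j+1}-\phi_T(w_j)|\le\varrho_1
\]
stays in $\N$ for $J$ steps and is then again within $\varrho$ of $\A$. Such a sequence never leaves $\N$.

As long as (\ref{period}) applies, it gives
\[
\Delta(x(jT))\le C_4e^{-c'jT}\Delta(x(0)),\qquad|w_{j+1}-\phi_T(w_j)|\le C_2\Delta(x(jT)),
\]
where $C_4$ comes from the equivalence of the seminorms and equals $1$ in case (ii). With $\delta=\min\{\varrho,\delta_0/C_4,\varrho_1/(C_2C_4)\}$, induction shows that (\ref{period}) applies in every period. Between samples, $\Delta(x(t))\le2C_2\Delta(x(jT))$. This proves both statements.
\end{proof}

\begin{remark}
Theorem~\ref{thm:nonlinear} requires contraction of the pair along all trajectories in $\A$. If the master stability function is negative for only one invariant measure, the conclusion obtained here is the linearised one of Corollary~\ref{cor:msf}.
\end{remark}

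We end with three examples that mark the limits of these results.

\begin{proposition}\label{prop:limits}
\emph{(i)} There are a linear node $f(x)=Ax$, a single channel $\Gamma=\diag(1,2,0)$ with $A-\Gamma$ Hurwitz, and a connected weighted undirected graph on $21$ nodes such that no locally bounded gain $u(t)\ge0$, used in place of $k\sigma(t)$, synchronises the network.

\emph{(ii)} There are a linear node and a rank-one channel of zero trace, with $A-\kappa\Gamma$ Hurwitz for all $\kappa>1$, such that no such gain synchronises the directed cycle on three nodes.

\emph{(iii)} In Theorem~\ref{thm:linear}\emph{(ii)} the word cannot in general be chosen independently of $w$, even when $\alpha$ is a negative constant.
\end{proposition}

\begin{proof}
(i) Let $\mu=10^{-3}$ and
\[
A=\begin{pmatrix}-1&0&1\\0&-1&1\\-\mu&\mu&\mu/10\end{pmatrix}.
\]
The characteristic polynomial of $A-\Gamma$ is $s^3+(5-\mu/10)s^2+(6-\mu/2)s+2\mu/5$, which is Hurwitz.

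Let $\Pi_j$ be $1/j$ times the Laplacian of the complete graph on the first $j$ of the $21$ nodes. The $\Pi_j$ are nested orthogonal projections of rank $j-1$. Hence $L=\Pi_{21}+\sum_{j=2}^{20}2^{20-j}\Pi_j$ is a symmetric Laplacian whose nonzero eigenvalues are $\Lambda=\{1,2,4,\dots,2^{19}\}$.

Start each mode $\dot\xi=(A-\lambda u\Gamma)\xi$ at a positive multiple of $(0,0,1)^\top$. The ratios $z_r=\xi_r/\xi_3$, $r=1,2$, satisfy
\[
\dot z_r=1-(1+g_\lambda+r\lambda u)z_r,\qquad g_\lambda:=\dot\xi_3/\xi_3=\mu\big(\tfrac1{10}-z_1+z_2\big).
\]
On the square $[0,2]^2$ we have $|g_\lambda|\le3\mu$, so this square is forward invariant. Let $\zeta_\lambda$ solve $\dot\zeta=1-(1+\lambda u)\zeta$ with $\zeta(0)=0$. Then $0\le\zeta_\lambda\le1$, and variation of constants gives $|z_r-\zeta_{r\lambda}|\le6\mu$. The sum over $\Lambda$ telescopes:
\[
\sum_{\lambda\in\Lambda}g_\lambda\ge\mu\big(2-\zeta_1+\zeta_{2^{20}}-240\mu\big)\ge\mu/2 .
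\]
The product of the third components of the modes therefore grows exponentially, whatever the gain.

(ii) Take $A=\left(\begin{smallmatrix}0&1\\1&-1\end{smallmatrix}\right)$ and $\Gamma=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. The master equation is $\ddot y+\dot y-y=-\lambda uy$, which is stable for constant real $\lambda u>1$. The directed cycle has the eigenvalue $\lambda=\sqrt3e^{{\rm i}\pi/6}$. Let $V=\operatorname{Re}(e^{{\rm i}\pi/3}\bar y\dot y)$. Since $e^{{\rm i}\pi/3}\lambda$ is purely imaginary,
\[
\dot V=\tfrac12\big(|y|^2+|\dot y|^2\big)-V\ge0 .
\]
A solution with $V(0)>0$ cannot tend to zero.

(iii) Let $J=\left(\begin{smallmatrix}-32&-1025\\1&32\end{smallmatrix}\right)$, so that $J^2=-I$. On $\R^2\times\R$ take
\[
f(y,\omega)=\big((I+\omega J)y,\,0\big),\qquad\A=\{0\}\times[128,256],
\]
with channels $\diag(1,0,0)$ and $\diag(0,0,1)$. For the constant gain $3$, the upper $2\times2$ block of (\ref{master}) has trace $-1$ and determinant $\omega^2-96\omega-2>0$, and the lower block is $-3$. By compactness, $\mathcal H_3$ holds with a negative constant $\alpha$.

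Fix a word of length $T$. If its first channel is never on, the upper block of $\Phi_{\nu\sigma}$ has spectral radius $e^T$. Otherwise let $\nu\to+\infty$. An on-interval of length $h$ then contributes the factor $e^{(1+32\omega)h}\diag(0,1)$. The limit of the upper block thus has spectral radius at least
\[
e^T\prod_j|\cos\omega t_j+32\sin\omega t_j|,
\]
where the $t_j$ are the lengths of the off-intervals of the first channel, read cyclically.

For each $t\ge0$, the mean of $\log|\cos\omega t+32\sin\omega t|$ over $\omega\in[128,256]$ is nonnegative. Indeed, if $128t\le\pi/4$ the integrand is nonnegative. Otherwise, the amplitude exceeds $2^5$, while the mean of $\log|\sin|$ over an interval of length $\ell\ge\pi/4$ is at least $-(1+\pi/\ell)\log2\ge-5\log2$. So the product is at least $1$ for some $\omega$. For $\eps<1$, the word therefore violates the bound of Theorem~\ref{thm:linear}(ii) at this $\omega$ for all large $\nu$.
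\end{proof}

\section{Conclusions}

For couplings of rank one, and for arbitrary couplings with one switch per entry, the best transverse exponent attainable by blinking is the same on all connected undirected graphs. Uniform contraction of a pair of nodes over an attractor therefore suffices to synchronise any such network locally. When the channels have positive trace, one blinking law serves every directed network with a spanning tree. The graph then enters only through a lower bound on the coupling strength.

The proofs establish existence. They do not estimate the period, the number of words, the threshold on the coupling strength or the radius of the basin, and they do not provide a minimum dwell time prescribed in advance. Quantitative versions, and laws that need no signal broadcast from one node, remain open.

\begin{thebibliography}{99}\small

\bibitem[Amritkar and Gupte(1993)]{AG93}
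Amritkar, R.~E., and Gupte, N. (1993). Synchronization of chaotic orbits: the effect of a finite time step. \emph{Phys. Rev. E}, 47, 3889.

\bibitem[Barahona and Pecora(2002)]{BP02}
Barahona, M., and Pecora, L.~M. (2002). Synchronization in small-world systems. \emph{Phys. Rev. Lett.}, 89, 054101.

\bibitem[Belykh et~al.(2004)]{BBH04}
Belykh, I.~V., Belykh, V.~N., and Hasler, M. (2004). Blinking model and synchronization in small-world networks with a time-varying coupling. \emph{Physica D}, 195, 188--206.

\bibitem[Bochi and Morris(2015)]{BM15}
Bochi, J., and Morris, I.~D. (2015). Continuity properties of the lower spectral radius. \emph{Proc. London Math. Soc.}, 110, 477--509.

\bibitem[Bochi and Viana(2005)]{BV05}
Bochi, J., and Viana, M. (2005). The Lyapunov exponents of generic volume-preserving and symplectic maps. \emph{Ann. of Math.}, 161, 1423--1485.

\bibitem[Brockett(1999)]{B99}
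Brockett, R. (1999). A stabilization problem. In \emph{Open Problems in Mathematical Systems and Control Theory}, 75--78. Springer.

\bibitem[Chen et~al.(2009)]{CQH09}
Chen, L., Qiu, C., and Huang, H.~B. (2009). Synchronization with on-off coupling: role of time scales in network dynamics. \emph{Phys. Rev. E}, 79, 045101(R).

\bibitem[Coppel(1965)]{C65}
Coppel, W.~A. (1965). \emph{Stability and Asymptotic Behavior of Differential Equations}. Heath.

\bibitem[Heagy et~al.(1995)]{HPC95}
Heagy, J.~F., Pecora, L.~M., and Carroll, T.~L. (1995). Short wavelength bifurcations and size instabilities in coupled oscillator systems. \emph{Phys. Rev. Lett.}, 74, 4185.

\bibitem[Huang et~al.(2009)]{HCLP09}
Huang, L., Chen, Q., Lai, Y.-C., and Pecora, L.~M. (2009). Generic behavior of master-stability functions in coupled nonlinear dynamical systems. \emph{Phys. Rev. E}, 80, 036204.

\bibitem[Jeter and Belykh(2015)]{JB15}
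Jeter, R., and Belykh, I. (2015). Synchronization in on-off stochastic networks: windows of opportunity. \emph{IEEE Trans. Circuits Syst. I}, 62, 1260--1269.

\bibitem[Jeter et~al.(2026)]{JBPB26}
Jeter, R., Boateng, A., Porfiri, M., and Belykh, I. (2026). Rate-selective synchronization in switching networks: when timing meets structure. arXiv:2611.03355.

\bibitem[Khargonekar et~al.(1985)]{KPT85}
Khargonekar, P.~P., Poolla, K., and Tannenbaum, A. (1985). Robust control of linear time-invariant plants using periodic compensation. \emph{IEEE Trans. Automat. Control}, 30, 1088--1096.

\bibitem[Lu and di~Bernardo(2015)]{LdB15}
Lu, W., and di~Bernardo, M. (2015). Contraction and incremental stability of switched Carath\'eodory systems using multiple norms. arXiv:1502.06098.

\bibitem[Marcus et~al.(2015)]{MSS15}
Marcus, A.~W., Spielman, D.~A., and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182, 327--350.

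\bibitem[Muldowney(1990)]{M90}
Muldowney, J.~S. (1990). Compound matrices and ordinary differential equations. \emph{Rocky Mountain J. Math.}, 20, 857--872.

\bibitem[Nazerian et~al.(2024)]{NHLS24}
Nazerian, A., Hart, J.~D., Lodi, M., and Sorrentino, F. (2024). The efficiency of synchronization dynamics and the role of network syncreactivity. arXiv:2404.16864.

\bibitem[Pecora and Carroll(1998)]{PC98}
Pecora, L.~M., and Carroll, T.~L. (1998). Master stability functions for synchronized coupled systems. \emph{Phys. Rev. Lett.}, 80, 2109.

\bibitem[Schr\"oder et~al.(2015)]{S15}
Schr\"oder, M., Mannattil, M., Dutta, D., Chakraborty, S., and Timme, M. (2015). Transient uncoupling induces synchronization. \emph{Phys. Rev. Lett.}, 115, 054101.

\bibitem[Schr\"oder et~al.(2016)]{S16}
Schr\"oder, M., Chakraborty, S., Witthaut, D., Nagler, J., and Timme, M. (2016). Interaction control to synchronize non-synchronizable networks. \emph{Sci. Rep.}, 6, 37142.

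\bibitem[Seneta(1981)]{Se81}
Seneta, E. (1981). \emph{Non-negative Matrices and Markov Chains}. Springer.

\bibitem[Stilwell et~al.(2006)]{SBR06}
Stilwell, D.~J., Bollt, E.~M., and Roberson, D.~G. (2006). Sufficient conditions for fast switching synchronization in time-varying network topologies. \emph{SIAM J. Appl. Dyn. Syst.}, 5, 140--156.

\bibitem[Stojanovski et~al.(1997)]{SKPH97}
Stojanovski, T., Kocarev, L., Parlitz, U., and Harris, R. (1997). Sporadic driving of dynamical systems. \emph{Phys. Rev. E}, 55, 4035.

\bibitem[Zhang and Strogatz(2021)]{ZS21}
Zhang, Y., and Strogatz, S.~H. (2021). Designing temporal networks that synchronize under resource constraints. \emph{Nat. Commun.}, 12, 3273.

\end{thebibliography}

\end{document}
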